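\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amsthm, amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{exam}{Example}

\begin{document}
\sloppy

\title{On the Minimum Intersection of Insertion Balls: A Short Injective Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
In this paper, we give a short proof of Mazooji's theorem that, over any alphabet of size $q \geq 2$, two words of lengths $n_1$ and $n_2$ have at least as many common supersequences of each length as a run of $n_1$ zeros and a run of $n_2$ ones. The theorem yields a tight upper bound on the probability of unique decoding when a channel outputs a uniformly random supersequence of fixed length.

The proof is an explicit injection that makes one pass through a word. It uses no recursion for intersection sizes and no binomial identities. The same injection identifies all minimizing pairs when the supersequences have length at least $n_1+n_2-1$, and it extends the theorem to any collection of at most $q$ words.
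\end{abstract}

\section{Introduction}

When a codeword suffers insertions, the receiver can identify it with certainty only if the received word contains no other codeword as a subsequence. Decoding from insertions is therefore governed by the intersections of insertion balls. Most work concerns how large an intersection can be. Levenshtein found the maximum for two distinct words of equal length \cite{Lev01}, and Sala et al.\ found it for words at a prescribed minimum distance \cite{Sala}. Recent upper bounds appear in \cite{SunGe}.

Mazooji \cite{Mazooji} determined how small an intersection can be, for all alphabet sizes and all lengths, and used the answer to bound the probability of unique decoding. His proof is the only earlier one we know. It is an induction based on Levenshtein's recursion, with separate cases for words that begin with different symbols and words that begin with the same symbol. The second case needs an inequality between four double sums of binomial coefficients, which is verified by splitting and reindexing the sums.

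In this paper we prove the full theorem by an injection. Suppose we want common supersequences of $X \in \mathbb{F}_q^{n_1}$ and $Y \in \mathbb{F}_q^{n_2}$. Take any word with at least $n_1$ zeros and $n_2$ ones, and regard its zeros as spare positions for $X$ and its ones as spare positions for $Y$. Read the word from left to right, keeping each symbol unless it is a spare position that $X$ or $Y$ cannot afford to lose. In that case, overwrite it with the next symbol that this word needs. The output contains both $X$ and $Y$, and every step can be undone.

The formula and the extremal pair are those of \cite{Mazooji}. Matching a word greedily from the left is the classical way to count the supersequences of a single word; see \cite{CS}, \cite{Lev74} for the count and \cite[Lemma 6.1]{ABSG} for the argument. Passing between two sets by changing one coordinate at a time is the familiar pattern of hybrid and compression arguments. Alon et al.\ \cite{Alon} use a different left-to-right construction to map longest common subsequences injectively to shortest common supersequences, and Lin \cite{Lin} extends their inequality to other lengths. We have not found the overwriting rule above in earlier work, and our proofs rely on none of these results.

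Section II fixes the notation. Section III proves the theorem and then treats the cases of equality, unique decoding, and more than two words. Section IV relates the injection to the original proof, and Section V concludes.

\section{Preliminaries}

Throughout, $q \geq 2$, $\mathbb{F}_q = \{0,1,\ldots,q-1\}$, and $\mathbb{N} = \{0,1,2,\ldots\}$. Empty sums are zero, and $0^0=1$. Words over $\mathbb{F}_q$ may be empty. We write $|V|$ for the length of a word $V$, and $|V|_a$ for the number of times the symbol $a$ occurs in it. As in \cite{Mazooji}, $a_n$ denotes the word made of $n$ copies of $a$.

The \textit{$t$-insertion ball} $I_t(X)$ consists of the words of length $|X|+t$ that have $X$ as a subsequence. When $n_1+t_1=n_2+t_2$, the \textit{minimum intersection cardinality} is
\[
\ddot{N}^+_q(n_1,n_2,t_1,t_2) = \min_{X \in \mathbb{F}_q^{n_1},\, Y \in \mathbb{F}_q^{n_2}} |I_{t_1}(X) \cap I_{t_2}(Y)|.
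\]

Given words $X$ and $U$, remove from $X$ its longest prefix that is a subsequence of $U$, and let $m_X(U)$ be the number of symbols left. If any are left, we call the first one the \textit{next symbol of $X$ after $U$}. Thus $m_X(U)=|X|$ when $U$ is empty, and $m_X(U)=0$ exactly when $X$ is a subsequence of $U$. For a symbol $z$,
\begin{equation} \label{eq:greedy}
m_X(Uz) = \begin{cases}
m_X(U)-1 & \text{if $z$ is that next symbol,} \\
m_X(U) & \text{otherwise.}
\end{cases}
\end{equation}
Indeed, a prefix of $X$ that is a subsequence of $Uz$ but not of $U$ must have the form $Pz$, where $P$ is a subsequence of $U$.

\section{Bounds for Insertions}

\subsection{General Bounds}

The following is Theorem 1 of \cite{Mazooji}.

\begin{theorem} \label{thm:main}
For all $n_1,n_2,t_1,t_2 \in \mathbb{N}$ with $n_1+t_1=n_2+t_2=N$,
\[
\ddot{N}^+_q(n_1,n_2,t_1,t_2) = \sum_{k=n_1}^{t_2} \sum_{i=0}^{k-n_1} \binom{k}{i}(q-2)^i \binom{N}{k},
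\]
and the pair $0_{n_1}, 1_{n_2}$ attains the minimum.
\end{theorem}

\begin{IEEEproof}
The set $S = I_{t_1}(0_{n_1}) \cap I_{t_2}(1_{n_2})$ consists of the words of length $N$ with at least $n_1$ zeros and at least $n_2$ ones. The double sum counts $S$: choose the $k \leq t_2$ positions not holding a one, choose the $i \leq k-n_1$ of these not holding a zero, and fill those $i$ positions.

Now fix $X \in \mathbb{F}_q^{n_1}$ and $Y \in \mathbb{F}_q^{n_2}$. Call a pair of words $(U,V)$ \textit{good} if
\begin{equation} \label{eq:good}
|V|_0 \geq m_X(U) \quad \text{and} \quad |V|_1 \geq m_Y(U).
\end{equation}
Let $G_j$ be the set of good pairs with $|U|=j$ and $|V|=N-j$. Then $|G_0|=|S|$ and $|G_N| = |I_{t_1}(X) \cap I_{t_2}(Y)|$, so it is enough to inject $G_j$ into $G_{j+1}$ for $0 \leq j<N$.

Map $(U,zV) \in G_j$ to $(Uz',V)$, where the symbol $z'$ is chosen as follows.
\begin{itemize}
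\item If $(U,V)$ is good, let $z'=z$.
\item If not, then dropping $z$ broke exactly one inequality in \eqref{eq:good}, by exactly one. Either $z=0$ and the first fails, or $z=1$ and the second fails. Let $z'$ be the next symbol after $U$ of $X$ or of $Y$, respectively. It exists because the right side of a failed inequality is positive.
\end{itemize}
In both cases $(Uz',V)$ is good, by \eqref{eq:greedy}. The map is injective because $z$ can be read off from $U$, $z'$ and $V$: it is $z'$ if $(U,V)$ is good, $0$ if the first inequality fails, and $1$ if the second fails.
\end{IEEEproof}

\begin{exam}
Let $q=3$, $X=21$, $Y=20$ and $N=4$. With a bar separating $U$ from $V$, the word $1001 \in S$ is transformed as follows:
\[
|1001 \;\to\; 2|001 \;\to\; 20|01 \;\to\; 201|1 \;\to\; 2011|.
\]
The first step overwrites a one for $Y$, and the third overwrites a zero for $X$. The other two steps keep their symbols.
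\end{exam}

Looking at what the injection misses settles the cases of equality. Part (a) of the next lemma is Lemma 2 of \cite{Mazooji}, where the hypothesis is phrased as $X$ and $Y$ having Levenshtein distance $n_1+n_2$. Part (b) is a converse. Both are proved in the appendix, and neither is needed for Theorem \ref{thm:main}.

\begin{lemma} \label{lem:equality}
Let $X \in \mathbb{F}_q^{n_1}$, $Y \in \mathbb{F}_q^{n_2}$ and $N=n_1+t_1=n_2+t_2$, where $n_1,n_2,t_1,t_2 \in \mathbb{N}$.
\begin{itemize}
\item[(a)] If $X$ and $Y$ have no symbol in common, they attain the minimum in Theorem \ref{thm:main}.
\item[(b)] If they have a symbol in common and $N \geq n_1+n_2-1$, they do not attain it.
\end{itemize}
\end{lemma}

The bound on $N$ in (b) cannot be lowered in general, since $01$ and $10$ have no common supersequence of length $2$.

We next recover the decoding bound in Theorem 2 of \cite{Mazooji}. The \textit{uniform $t$-supersequence channel} $\mathrm{USC}_t$ turns a codeword $c$ into a uniformly random element of $I_t(c)$. Decoding is unique if the output lies in the $t$-insertion ball of no other codeword. Let $B(n,q,\mathrm{USC}_t)$ be the largest probability of this event, over all codes $C \subseteq \mathbb{F}_q^n$ with $|C| \geq 2$ and all $c \in C$.

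\begin{theorem} \label{thm:usc}
For $n \geq 1$ and $t \geq 0$,
\[
B(n,q,\mathrm{USC}_t) = 1 - \frac{\sum_{k=n}^{t} \sum_{i=0}^{k-n} \binom{k}{i}(q-2)^i \binom{n+t}{k}}{\sum_{i=0}^{t} \binom{n+t}{i}(q-1)^i}.
\]
\end{theorem}

\begin{IEEEproof}
Lemma \ref{lem:equality}(a) with $Y$ empty gives the classical fact that $|I_t(c)|=|I_t(0_n)|$, and this number is the denominator. By Theorem \ref{thm:main}, the numerator is a lower bound on the number of words of $I_t(c)$ shared with any other codeword. Equality holds for $C=\{0_n,1_n\}$.
\end{IEEEproof}

\subsection{Bounds for More Than Two Words}

The injection only requires each word to have its own symbol to mark its spare positions. It therefore handles up to $q$ words.

\begin{theorem} \label{thm:many}
Let $1 \leq r \leq q$ and $N \in \mathbb{N}$, and let $X_0,\ldots,X_{r-1}$ be words over $\mathbb{F}_q$. Their number of common supersequences of length $N$ is at least the number of words $W \in \mathbb{F}_q^N$ with $|W|_a \geq |X_a|$ for all $0 \leq a<r$. Equality holds if each $X_a$ uses only the symbol $a$.
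\end{theorem}

\begin{IEEEproof}
Call $(U,V)$ good if $|V|_a \geq m_{X_a}(U)$ for all $a<r$, and define $G_j$ as before. Then $|G_N|$ and $|G_0|$ are the two numbers being compared. Given $(U,zV) \in G_j$, let $z'=z$ if $(U,V)$ is good. Otherwise only the inequality with $a=z$ fails, and it fails by one, so let $z'$ be the next symbol of $X_z$ after $U$. By \eqref{eq:greedy}, $(Uz',V) \in G_{j+1}$. We recover $z$ as $z'$ if $(U,V)$ is good, and as the index of the failed inequality if not. Hence $|G_j| \leq |G_{j+1}|$. The claim about equality is immediate.
\end{IEEEproof}

\section{Observations}

The injection is insensitive to whether $X$ and $Y$ are waiting for the same symbol, which is the difficult case in \cite{Mazooji}. A symbol of the input cannot be both a zero and a one, so the two words never need to overwrite the same position. When they are waiting for the same symbol, one position can serve both, and this can only create additional common supersequences.

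The appendix counts these additional supersequences exactly, and the count explains the calculation in \cite{Mazooji}. The two sides of the inequality verified there differ by the number of words of length $N-1$ with exactly $n_1-1$ zeros and $n_2-1$ ones. When $X$ and $Y$ begin with the same symbol, these words correspond to the pairs in $G_1$ that the first step of the injection misses.

The restriction $r \leq q$ in Theorem \ref{thm:many} is essential to our argument. We leave open which collections of $r>q$ distinct words of given lengths have the fewest common supersequences of a given length.

\section{Conclusion}

We proved Mazooji's formula for the minimum intersection of two insertion balls, for every $q \geq 2$ and all lengths, by overwriting a symbol only when forced to. The same rule recovers his bound for the uniform $t$-supersequence channel, determines the minimizing pairs when $N \geq n_1+n_2-1$, and applies to as many as $q$ words.

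\section{Appendix}

\subsection{Proof of Lemma \ref{lem:equality}}

We keep the notation from the proof of Theorem \ref{thm:main}. Call $(U,V)$ a \textit{collision} if $|U|+|V|=N-1$,
\[
|V|_0 = m_X(U)-1, \qquad |V|_1 = m_Y(U)-1,
\]
and $X$ and $Y$ have the same next symbol after $U$. We claim that
\begin{equation} \label{eq:excess}
|I_{t_1}(X) \cap I_{t_2}(Y)| = |S| + \#\{\text{collisions}\}.
\end{equation}

To see this, take $(Uz',V) \in G_{j+1}$ and test $(U,V)$ against \eqref{eq:good}.
\begin{itemize}
\item If neither inequality fails, then $(U,z'V)$ is good and maps to $(Uz',V)$.
\item If only the first fails, then \eqref{eq:greedy} shows that it fails by one and that $z'$ is the next symbol of $X$ after $U$. Hence $(U,0V)$ is good and maps to $(Uz',V)$. If only the second fails, the same holds for $(U,1V)$.
\item If both fail, then no pair $(U,zV)$ is good, so $(Uz',V)$ is not in the image. By \eqref{eq:greedy}, $(U,V)$ is a collision and $z'$ is the shared next symbol.
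\end{itemize}
Conversely, a collision with $|U|=j$, together with its shared next symbol, gives an element of $G_{j+1}$ of the third kind. So $|G_{j+1}|-|G_j|$ is the number of collisions with $|U|=j$, and summing over $0 \leq j<N$ gives \eqref{eq:excess}.

Words with no symbol in common have no collisions, which proves (a).

For (b), let $a$ be a common symbol, and write $X=X'aX''$ and $Y=Y'aY''$, where $a$ occurs in neither $X'$ nor $Y'$. Choose a symbol $b \neq a$, let $s=N-n_1-n_2+1 \geq 0$, and put
\[
U = X'\,Y'\,b_s, \qquad V = 0_{|X''|}\,1_{|Y''|}.
\]
Then $|U|+|V|=N-1$. The word $U$ contains $X'$ and $Y'$ but not $a$. Therefore $m_X(U)=|X''|+1$, $m_Y(U)=|Y''|+1$, and both next symbols are $a$. Thus $(U,V)$ is a collision, and (b) follows from \eqref{eq:excess}. \hfill\IEEEQED

\begin{thebibliography}{9}

\bibitem{Lev01}
V. I. Levenshtein, ``Efficient reconstruction of sequences from their subsequences or supersequences,'' \textit{J. Combin. Theory Ser. A}, vol. 93, no. 2, pp. 310--332, 2001.

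\bibitem{Sala}
F. Sala, R. Gabrys, C. Schoeny, and L. Dolecek, ``Exact reconstruction from insertions in synchronization codes,'' \textit{IEEE Trans. Inf. Theory}, vol. 63, no. 4, 2017, arXiv:1604.03000.

\bibitem{SunGe}
Y. Sun and G. Ge, ``Extremal deletion-ball intersections under run-count and lower-order deletion-ball intersection constraints,'' arXiv:2606.25822, 2026.

\bibitem{Mazooji}
K. Mazooji, ``On unique decoding from insertions and deletions,'' arXiv:1611.09073, 2016.

\bibitem{CS}
V. Chv\'atal and D. Sankoff, ``Longest common subsequences of two random sequences,'' \textit{J. Appl. Probab.}, vol. 12, no. 2, pp. 306--315, 1975.

\bibitem{Lev74}
V. I. Levenshtein, ``Elements of coding theory'' (in Russian), in \textit{Discrete Mathematics and Mathematical Problems of Cybernetics}. Moscow: Nauka, 1974.

\bibitem{ABSG}
S. Abraham, G. Brockman, S. Sapp, and A. P. Godbole, ``Omnibus sequences, coupon collection, and missing word counts,'' arXiv:0905.4517, 2009.

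\bibitem{Alon}
N. Alon, G. Bourla, B. Graham, X. He, and N. Kravitz, ``Logarithmically larger deletion codes of all distances,'' arXiv:2209.11882, 2022.

\bibitem{Lin}
A. D. Lin, ``Lower bounds for all list-decodable deletion codes,'' arXiv:2609.26650, 2026.

\end{thebibliography}

\end{document}
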